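# A general condition-number law for quantum matrix functions based on block-encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of block-encoding a function of one Hermitian matrix can be read off from the function by approximation theory. For functions of several noncommuting matrices, such as the eigenspace projector of $e^{-S_2}e^{S_1}$ in matrix exponential dimensionality reduction, circuits have instead been designed case by case. Here we prove a general rule. Suppose that, within distance $\delta$ of the promised inputs, a basis-independent matrix function has norm at most $1$ on Hermitian inputs and at most $K$ on complex inputs. Then it can be block-encoded with normalization $1$ and error $\epsilon$ using $O(\delta^{-1}\log(K/\epsilon))$ queries. The constant does not depend on the function, the promise, the dimension or the number of matrices. The rule is also complete: it determines the query complexity of every such function at every precision, up to constant factors in the cost and the error and an additive $\log(1/\epsilon)$. As applications, we obtain matching upper and lower bounds for Hermitian chain products and for the subspaces computed by linear and matrix exponential dimensionality reduction.

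## I. INTRODUCTION

Quantum algorithms for linear systems [1] and Hamiltonian simulation [2] are now usually stated in terms of block-encodings. A matrix is supplied as the top-left block of a unitary, and the goal is a circuit whose top-left block is a function of that matrix. For one matrix, the cost is governed by polynomial approximation [3, 4]. A function that is analytic and bounded within distance $\delta$ of the spectrum costs about $\delta^{-1}\log(1/\epsilon)$ queries [3, 5].

Dimensionality Reduction (DR) involves more than one matrix. Graph embedding methods solve $S_1\mathbf v=\lambda S_2\mathbf v$ [6], and Matrix Exponential DR (MEDR) solves $e^{-S_2}e^{S_1}\mathbf v=\lambda\mathbf v$ [7]. Li et al. [8] gave a quantum MEDR framework that transforms each matrix separately and multiplies the results, assuming that $S_1,S_2$ are nonsingular and have norm at most $1$. They asked what block-encoding can do for the general Hermitian chain product $[f_l(A_l)\cdots f_1(A_1)][f_l(A_l)\cdots f_1(A_1)]^\dagger$ of Cong and Duan [9]. The difficulty is that a circuit assembled from pieces pays for the normalization and precision of every piece, even if the final result is well behaved.

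Several general tools are available. Query complexity has an exact semidefinite description [10]. The adversary bound extends to unitary oracles, with an overhead polynomial in $1/\epsilon$ [11, 12], and has been connected to multivariate signal processing [13, 14]. Low [15] characterized the achievable transformations and showed how to compile an analytic transfer function at logarithmic cost in precision. That transfer function must first be designed for each problem. Shen et al. [16] synthesize polynomials that are bounded on the whole query domain, and Wang et al. [17] treat commuting inputs. In noncommutative function theory, the Oka–Weil theorem of Agler and McCarthy [18] gives qualitative polynomial approximation.

These results leave a basic question. Does the stability of a matrix function near its promised inputs, with no information about how to compute it, guarantee a query-optimal high-precision algorithm? We show that it does. Our contributions are the following.

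(a) We prove the upper bound $O(\delta^{-1}\log(K/\epsilon))$ for any number of noncommuting matrices. The promise need not be convex or connected, and no normalization is lost.

(b) We prove that this bound accounts for every quantum algorithm. The query complexity of a matrix function is, essentially, a condition number times $\log(1/\epsilon)$.

(c) We determine the query complexity of the Hermitian chain product and of the subspaces of linear DR and MEDR, allowing singular data matrices.

Section II fixes the model. Section III states and proves the law, and Sec. IV applies it. Section V discusses its scope, and Sec. VI concludes. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Matrix functions and promises

A *tuple* $B=(B_1,\dots,B_l)$ consists of complex $M\times M$ matrices, where $l$ is fixed and $M$ is arbitrary. We put $\|B\|=\max_j\|B_j\|$, using the spectral norm, and write $B=\operatorname{Re}B+i\operatorname{Im}B$ with Hermitian parts. Identity tensor factors are often omitted. The constants $C,c>0$, and those in $O(\cdot)$, are absolute.

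**Definition 1** (promise). A promise $\mathcal D$ is a nonempty set of Hermitian tuples with $\|A\|\le1/2$ that is closed under direct sums and unitary conjugation. Its neighborhood $\mathcal D_\delta$ consists of all complex tuples $B$ with $\|B-A\|\le\delta$ for some $A\in\mathcal D$.

**Definition 2** (matrix function). A matrix function $F$ assigns to each tuple in its domain a matrix of the same size, so that for every rectangular matrix $X$,

$$XB_j=B'_jX\ \text{ for all }j\quad\Longrightarrow\quad XF(B)=F(B')X.\tag{1}$$

In particular, $F$ respects direct sums and changes of basis. Property (1) holds for the coordinates $B_j$. It is preserved by linear combinations, products, inverses, holomorphic functional calculus, pointwise limits, and the operation $F^\sharp(B)=F(B^\dagger)^\dagger$.

**Definition 3** (stability). Let $0<\delta\le1/4$ and $K\ge1$. A matrix function $G$ on $\mathcal D_\delta$ is $(\delta,K)$-*stable* if $\|G(B)\|\le1$ for Hermitian $B\in\mathcal D_\delta$ and $\|G(B)\|\le K$ for all $B\in\mathcal D_\delta$. For a matrix function $F$ on $\mathcal D$, the *condition number* $\operatorname{cond}_\epsilon(F)$ is the infimum of $1/\delta$ over all $(\delta,1/\epsilon)$-stable functions that are within $\epsilon$ of $F$ on $\mathcal D$.

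For example, under the promise $\|A^{-1}\|\le\kappa$, the function $(2\kappa A)^{-1}$ is $(1/(2\kappa),1)$-stable.

### B. Block-encoding framework

We are given unitaries $U_j$ on $\mathbb C^{2^a}\otimes\mathbb C^M$ with $\langle0|U_j|0\rangle=A_j$. One *query* applies one of $I,U_j,U_j^\dagger$, selected coherently by an index register.

**Definition 4** (query complexity). $Q_\epsilon(F)$ is the least $T$ with the following property. For each $M$ and $a$, some $T$-query circuit has its top-left block within $\epsilon$ of $F(A)$, for all $A\in\mathcal D$ of size $M$ and all block-encodings of $A$. The other gates are arbitrary but independent of the input.

A *free polynomial* is a linear combination of words in noncommuting variables, with scalar or matrix coefficients. The *cube* $\mathcal C$ is the set of all Hermitian tuples with $\|A\|\le1$. We call a free polynomial *bounded* if its norm is at most $1$ on $\mathcal C$.

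**Lemma 1.** Let $d$ be the least degree of a bounded free polynomial with scalar coefficients that is within $\epsilon$ of $F$ on $\mathcal D$. Then $d\le Q_\epsilon(F)\le2d$. The upper bound is attained by one circuit for all $M$, with $O(d\log(l+1))$ work qubits.

*Proof.* See Appendix A. Related synthesis and averaging arguments appear in [15–17]. ∎

**Lemma 2.** Let $q$ be a bounded free polynomial of degree at most $n$. Let $X,Y$ be Hermitian tuples with $\|X\|\le3/4$ and $\|Y\|\le1$. Then $\|q(X+\zeta Y)\|\le e^{4n|\zeta|}$ for all complex $\zeta$. If $4n|\zeta|\le1$, then $\|q(X+\zeta Y)-q(X)\|\le15n|\zeta|$.

*Proof.* The polynomial $g(z)=q(X+zY/4)$ has norm at most $1$ on $[-1,1]$. Bernstein's growth bound gives $\|g(z)\|\le(|z|+\sqrt{1+|z|^2})^n\le e^{n|z|}$. The second claim follows from the Schwarz lemma on $|z|\le1/n$. ∎

## III. GENERAL CONDITION-NUMBER LAW BASED ON BLOCK-ENCODING

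**Theorem 1** (condition-number law). Let $\mathcal D$ be any promise and $0<\epsilon\le1/2$.

(a) Every $(\delta,K)$-stable function $G$ satisfies

$$Q_\epsilon(G)\le\frac C\delta\ln\frac K\epsilon.$$

(b) Every matrix function $F$ on $\mathcal D$ satisfies

$$c\,Q_{2\epsilon}(F)\ \le\ \operatorname{cond}_\epsilon(F)\ln\frac1\epsilon\ \le\ 4\max\Big\{Q_\epsilon(F),\ \ln\frac1\epsilon\Big\}.$$

For one matrix, (a) is proved by multiplying local Taylor series by window functions. Noncommuting matrices have no joint spectrum on which to place windows, so a different construction is needed. It is given in Sec. III A, and Sec. III B completes the proof.

### A. Construction

Fix a $(\delta,K)$-stable $G$, and set

$$n=\lceil2000/\delta\rceil,\qquad L=300n,\qquad k=\lceil\ln(8K/\epsilon^3)\rceil,\qquad T=3kL.\tag{2}$$

For now, also fix one $A\in\mathcal D$, acting on $\mathcal H=\mathbb C^M$. There are three steps. We find low-degree tests that certify closeness to $A$. We then show that a circuit with exact access to amplified tests can compute $G(A)$. Finally we simulate that circuit, paying for precision only once.

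#### 1. Build tests for the promise

A *test* at $A$ is a bounded free polynomial $q$ with matrix coefficients and degree at most $n$ that is Hermitian on $\mathcal C$ and satisfies $\|q(A)\|\le1/2$. Each coordinate is a test, and so is the negative of a test.

**Lemma 3.** Let $\eta\ge86/n$ and $A'\in\mathcal C$. Suppose $\|q(A')\|\le4/5$ for every test $q$ at $A$. Then there is an isometry $V$ into some $\mathcal H\otimes\mathbb C^m$ with $\|(A_j\otimes I)V-VA'_j\|\le10\eta$ for all $j$.

*Proof.* See Appendix B. ∎

#### 2. Construct an ideal circuit

A *generator* is a Hermitian operator on some $\mathcal H\otimes\mathbb C^m$ that is a finite direct sum of blocks

$$0,\qquad\pm A_j,\qquad\tfrac1n\arcsin\big(\tfrac32q(A)\big)\quad(q\text{ a test}).\tag{3}$$

Generators have norm at most $1$ and are closed under negation. An *ideal circuit* is a unitary

$$\mathcal U=c_Ne^{ihH_N}c_{N-1}\cdots c_1e^{ihH_1}c_0,\qquad Nh=T,$$

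where the $H_t$ are generators and the $c_t$ are unitaries on $\mathbb C^m$.

The dual object is a *chain*. This is a sequence of positive semidefinite operators $\Gamma_0,\dots,\Gamma_N$ on $\mathcal H\otimes\mathcal H$ such that

$$e^{-ihH}\Gamma_te^{ihH}\preceq\Gamma_{t-1}\qquad\text{for all }t\ge1\text{ and all generators }H.\tag{4}$$

Here $H$ acts on the first copy of $\mathcal H$ and on its own auxiliary space. The next lemma is the only place where the norm bounds on $G$ are used.

**Lemma 4.** If $h$ is sufficiently small in terms of $k$ and $L$, then every chain with $\Gamma_0\preceq I$ satisfies

$$G(A)^\dagger\Gamma_NG(A)\preceq\Gamma_0+4Ke^{-k}I.$$

*Proof.* See Appendix C. ∎

Fix such an $h$ with $N=T/h$ an integer.

**Lemma 5.** Some ideal circuit satisfies $\|\langle0|\mathcal U|0\rangle-G(A)\|\le3\epsilon$.

*Proof.* We use Gram matrices, as in [10, 11]. Let $|\Omega\rangle=\sum_i|i\rangle|i\rangle$. For a column of operators $X=\sum_wX_w\otimes|w\rangle$, put

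$$\mathcal G(X)=\sum_w(X_w\otimes I)|\Omega\rangle\langle\Omega|(X_w\otimes I)^\dagger.$$

Every positive semidefinite operator has this form. Gram matrices add when columns are stacked, and $\operatorname{tr}_1\mathcal G(X)=(X^\dagger X)^T$. Moreover, $\mathcal G(Y)\preceq\mathcal G(X)$ implies $Y=(I\otimes c)X$ for a contraction $c$.

For $\omega>0$, consider the following system in generators $H_t$, columns $X_t$, and a column $E$ with $\|E\|\le\epsilon$:

$$\begin{aligned}\mathcal G(X_1)&\preceq(1+\epsilon)^2\mathcal G(I)+\omega I,\\ \mathcal G(X_{t+1})&\preceq\mathcal G(e^{ihH_t}X_t)+\omega I\qquad(1\le t<N),\\ \mathcal G(G(A))&\preceq\mathcal G(e^{ihH_N}X_N)+\mathcal G(E)+\omega I.\end{aligned}\tag{5}$$

Take $\omega$ so small that $(N+1)\sqrt{\omega M}\le\epsilon$. A solution yields contractions $c_t$ with

$$\|G(A)-(1+\epsilon)c_Ne^{ihH_N}\cdots e^{ihH_1}c_0\|\le2\epsilon.$$

Pad the $c_t$ and $H_t$ with zeros to a common size, and dilate each $c_t$ to a unitary using a fresh qubit. This gives the required ideal circuit.

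Suppose (5) has no solution. Form the lists of right sides minus left sides minus arbitrary positive semidefinite operators. These lists form a convex set, by direct sums, and the set omits $0$. Hence some nonzero Hermitian list $(\Gamma_0,\dots,\Gamma_N)$ has nonpositive pairing with all of them.

Scaling the subtracted operators shows that $\Gamma_t\succeq0$. Scaling $X_t$ gives (4), because $(X_t\otimes I)|\Omega\rangle$ is an arbitrary vector. Setting all $X_t=0$ and using $\omega\sum_t\operatorname{tr}\Gamma_t>0$ gives

$$\langle\Omega|G(A)^\dagger\Gamma_NG(A)|\Omega\rangle>(1+\epsilon)^2\langle\Omega|\Gamma_0|\Omega\rangle+\max_{\|E\|\le\epsilon}\operatorname{tr}\Gamma_N\mathcal G(E).$$

By semidefinite duality, the maximum equals $\epsilon^2\inf\{\operatorname{tr}\mu:\mu\succ0,\ I\otimes\mu\succeq\Gamma_N\}$. Choose a nearly optimal $\mu$ and conjugate the chain by $I\otimes\mu^{-1/2}$, which commutes with $G(A)$ and all generators. We obtain a chain with $\Gamma_N\preceq I$ and a unit vector $x$ such that

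$$\langle x|G(A)^\dagger\Gamma_NG(A)|x\rangle>(1+\epsilon)^2\langle x|\Gamma_0|x\rangle+\epsilon^2.$$

By operator monotonicity, $\Gamma'_t=\epsilon\Gamma_t(I+\epsilon\Gamma_t)^{-1}$ is also a chain. It satisfies $\Gamma'_0\preceq I$, $\Gamma'_0\preceq\epsilon\Gamma_0$ and $\Gamma'_N\succeq\epsilon\Gamma_N/(1+\epsilon)$. Therefore

$$\langle x|G(A)^\dagger\Gamma'_NG(A)|x\rangle>\langle x|\Gamma'_0|x\rangle+\epsilon^3/2.$$

This contradicts Lemma 4, since $4Ke^{-k}\le\epsilon^3/2$. ∎

#### 3. Convert the ideal circuit into a polynomial

Approximating each amplified test separately would multiply the cost by a logarithm. We instead truncate the whole circuit at once. This idea comes from robust polynomials [19], and the use of an analytic variable to count queries follows [15].

**Lemma 6.** For every ideal circuit $\mathcal U$ there is a bounded free polynomial $P$ of degree $O(T+n\ln(1/\epsilon))$ with $\|P(A)-\langle0|\mathcal U|0\rangle\|\le\epsilon$.

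*Proof.* For $x\in[-1,1]$, define

$$\xi(z,x)=\frac{2wx+i(1-w^2)}{1+w^2},\qquad w=\frac{z+z^2}2.$$

Then $\xi(0,x)=i$ and $\xi(1,x)=x$. If $|z|\le1$ and $z\ne1$, then $|w|<1$, and so

$$\operatorname{Im}\xi=\frac{(1-|w|^2)(1+|w|^2+2x\operatorname{Im}w)}{|1+w^2|^2}>0.$$

For $X\in\mathcal C$, replace the nonzero blocks (3) of every generator in $\mathcal U$ by

$$\xi(z,\pm X_j),\qquad\tfrac1n\arcsin\big(\tfrac32\xi(z^n,q(X))\big).\tag{6}$$

Call the result $\mathcal U(z,X)=\sum_jz^j\mathcal U_j(X)$. It has three properties.

(i) $\mathcal U_j$ is a free polynomial of degree at most $j$. Indeed, $\xi(z,x)-i$ is divisible by $z$ and affine in $x$, and tests have degree at most $n$.

(ii) $\|\mathcal U(z,X)\|\le1$ for $|z|<1$. The principal arcsine preserves the upper half-plane, so the operators (6) are normal with spectrum in that half-plane.

(iii) For $s=c/n$, the function $\mathcal U(z,A)$ is holomorphic on $|z|\le e^s$, has norm at most $e^{CsT}$ there, and equals $\mathcal U$ at $z=1$. To see this, note that at $X=A$ only $|x|\le1/2$ occurs. For such $x$ and $|z|\le1$, the values $\frac32\xi(z,x)$ form a compact set that avoids the cuts of the arcsine. Thus $\xi$ and $\arcsin(\frac32\xi)$ extend to a fixed disk $|z|\le e^c$ with uniformly bounded derivatives. The operators (6) therefore have imaginary part at least $-Cs$ on $|z|\le e^s$.

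By (ii), the Fejér means $\Phi_d=\sum_{j<d}(1-j/d)\mathcal U_j$ are bounded. Hence $S=\frac32\Phi_{3d}-\frac12\Phi_d$ has norm at most $2$ on $\mathcal C$. It gives weight $1$ to every $j\le d$.

To bound the error, put $\rho=e^{-s}$ and

$$\Psi(z)=\rho^d\sum_j\rho^{|j-d|}\rho^{-j}\,\mathcal U_j(A)z^j.$$

This is $\rho^d$ times the convolution of $\mathcal U(z/\rho,A)$ with a modulated Poisson kernel, so $\|\Psi\|\le e^{CsT-sd}$ on the closed unit disk. Its coefficients agree with those of $\mathcal U(z,A)$ for $j\ge d$. Thus $\mathcal U-S(A)$ equals $\Psi(1)$ minus the same mean of $\Psi$, and

$$\|\mathcal U-S(A)\|\le3e^{CsT-sd}.$$

Since $\mathcal U$ is unitary, oblivious amplitude amplification [20] removes the factor $2$. Put $Y=S/2$ and

$$P=\langle0|\,3Y-4YY^\dagger Y\,|0\rangle.$$

On Hermitian tuples this is a free polynomial of degree at most $9d$. It is bounded because $|3y-4y^3|\le1$ on $[0,1]$. The cubic map is $15$-Lipschitz on contractions and sends $\mathcal U/2$ to $\mathcal U$. It suffices to take $d=\lceil CT+s^{-1}\ln(23/\epsilon)\rceil$. ∎

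### B. Complexity analysis

By (2) and Lemmas 5 and 6, for each $A\in\mathcal D$ there is a bounded polynomial $P$ with $\|P(A)-G(A)\|\le4\epsilon$. Its degree is at most some $D=O(\delta^{-1}\ln(K/\epsilon))$ that does not depend on $A$.

The bounded scalar polynomials of degree at most $D$ form a compact set, since no nonzero free polynomial vanishes on $\mathcal C$. Each $A$ imposes a closed condition on this set. Any finitely many of these conditions can be met together, by applying the construction to the direct sum of the inputs. Hence one polynomial works for all $A\in\mathcal D$. Replacing $\epsilon$ by $\epsilon/4$ and applying Lemma 1 proves Theorem 1(a).

The first inequality of (b) is (a) with $K=1/\epsilon$. For the second, let $Q=Q_\epsilon(F)$ be finite. Lemma 1 gives a bounded polynomial of degree at most $Q$ within $\epsilon$ of $F$. By Lemma 2, it is $(\delta,e^{4Q\delta})$-stable for every $\delta\le1/4$. Choosing $\delta=\frac14\min\{1,\ln(1/\epsilon)/Q\}$ completes the proof. ∎

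## IV. APPLICATIONS

By Theorem 1, an upper bound requires only a perturbation estimate for the formula defining the function. For lower bounds we use the following lemma.

**Lemma 7.** Let $A(\zeta)$ be holomorphic on $|\zeta|<2$, with $A(\zeta)\in\mathcal D$ for real $\zeta$ and $\|A(\zeta)-A(0)\|\le t\le1/4$. Suppose a fixed entry of $F(A(\zeta))$ or of $I-F(A(\zeta))$ equals $1/(1+\zeta^2)$ for real $\zeta$. Then $Q_\epsilon(F)=\Omega(t^{-1}\ln(1/\epsilon))$ for $\epsilon\le c$.

*Proof.* Let $Q=Q_\epsilon(F)$. Replace $F$ by the polynomial of Lemma 1, and let $p(\zeta)$ be the corresponding entry. The function $g=(1+\zeta^2)p-1$ satisfies $|g|\le5\epsilon$ on $(-2,2)$ and, by Lemma 2, $|g|\le11e^{4Qt}$ on the disk. Since $g(i)=-1$, the two-constants theorem on the upper half-disk gives $1\le(5\epsilon)^\theta(11e^{4Qt})^{1-\theta}$ for an absolute $\theta\in(0,1)$. ∎

The corollaries below are proved in Appendix D. Their lower bounds hold once $1/\epsilon$, $\kappa$ and $\beta$ exceed an absolute constant.

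**(1) Hermitian chain product**

Let $0<r\le1/32$ and $b\ge1$. Promise that $A_j$ has spectrum in a set $E_j\subseteq[-1/2,1/2]$. Let $f_j$ be holomorphic with $|f_j|\le b$ on the open complex $r$-neighborhood of $E_j$. Put $W=f_l(A_l)\cdots f_1(A_1)$.

**Corollary 1.**

(i) If $b=2$ and $|f_j|\le1$ at real points, then $Q_\epsilon(WW^\dagger)=O\big((l+\ln(1/\epsilon))/r\big)$. For some choice of the $E_j$ and $f_j$, this is optimal.

(ii) For general $b$, promise also that every product of consecutive factors has norm at most $b$, and that $\|W\|\le\alpha\le b$. Then $Q_\epsilon\big(WW^\dagger/(4\alpha^2)\big)=O\big(lb^3\ln(1/\epsilon)/(\alpha r)\big)$.

This answers the question of [8] in the query model. In (i), treating the factors separately costs $O(lr^{-1}\ln(l/\epsilon))$. In (ii), multiplying block-encodings gives a normalization as large as $b^{2l}$.

**(2) Linear DR**

For $C_1,C_2\succeq0$ with $C_1+C_2\succ0$, promise that $C_1\mathbf v=\lambda C_2\mathbf v$ has no eigenvalue with $|\ln\lambda|<\Delta$, where $0<\Delta\le1/3$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors with $\lambda<1$. This is the subspace that DR retains at threshold $1$.

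**Corollary 2.** If $C_i=A_i=S_i$ with $0\preceq S_i\preceq I/2$ and $S_1+S_2\succeq I/\kappa$, then

$$Q_\epsilon(\Pi)=\Theta\big(\kappa^{3/2}\Delta^{-1}\ln(1/\epsilon)\big).$$

**(3) MEDR**

**Corollary 3.** Under the same gap promise, let $C_i=e^{S_i}$ and $A_i=S_i/(2\beta)$, with $0\preceq S_i\preceq\beta I$. Then

$$Q_\epsilon(\Pi)=\Theta\big(e^\beta\Delta^{-1}\ln(1/\epsilon)\big).$$

Here $\Pi$ refers to the eigenvectors of $e^{-S_2}e^{S_1}$. The Hermitian embedding used in [8] gives its singular vectors, which differ in general. Corollary 3 shows that singular data matrices, as in the small-sample-size problem, cost nothing extra. A restriction on the norm is essential, however, because the cost grows exponentially with $\beta$.

## V. DISCUSSION

The central step is Lemma 4. It turns any obstruction to a short circuit into a block-tridiagonal Hermitian input close to the promise. On that input, the obstruction would force $G$ to couple distant blocks, and a small complex perturbation would then make $G$ too large. Stability near the promise therefore rules out all obstructions. Table I compares this with earlier general results.

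**TABLE I.** What each general result requires in order to produce an algorithm.

| Result | Inputs | Required object |
|---|---|---|
| Singular value transformation [3] | one matrix | bounded polynomial or locally analytic function |
| Adversary bound [11] | arbitrary unitaries | solution of a semidefinite program |
| Multivariate signal processing [15] | noncommuting matrices | transfer function realizing the target |
| Polynomial synthesis [16] | noncommuting matrices | polynomial bounded on the whole query domain |
| Commuting signal processing [17] | commuting matrices | bounded polynomial or sum-of-squares certificate |
| Theorem 1 | noncommuting matrices | two norm bounds near the promise |

The theorem has limits. It is an existence statement about queries: the remaining gates do not depend on $M$, but their number may be exponential in the query count. Where a construction of [15] applies, it also provides gate efficiency and separate costs for the oracles, which we do not.

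In addition, $Q_\epsilon$ is a worst case over dimensions, and Definition 2 excludes functions involving traces or a prescribed number of eigenvectors. Inputs without the margin $\|A\|\le1/2$, or non-Hermitian inputs, are covered by the upper bound after halving and splitting into Hermitian parts. The bound need not then be tight.

## VI. CONCLUSION

We have shown that the $\kappa\log(1/\epsilon)$ law of matrix inversion extends to all basis-independent functions of noncommuting block-encoded matrices, under any promise in the sense of Definition 1. Bounding the query complexity of such a function thus reduces to matrix perturbation theory. This gave optimal bounds for the Hermitian chain product, linear DR and MEDR. It remains open which succinctly described stable functions also have efficient gate implementations.

## Appendix A: Proof of Lemma 1

**From polynomials to circuits.** We use the free Fejér–Riesz theorem [21]. It states that an element of a free group algebra that is supported on words of length at most $2m$, and is positive semidefinite in every finite-dimensional unitary representation, equals $\sum_is_i^\dagger s_i$ with each $s_i$ supported on words of length at most $m$.

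Let $P$ be bounded of degree $d$. For free unitary variables $u_0,\dots,u_{2l}$, put

$$\hat A_j=\tfrac12\operatorname{Re}(u_0^{-1}u_j+u_0^{-1}u_{l+j}),\qquad p=P(\hat A).$$

Then $p$ is a contraction in every representation, and its words have even length at most $m=2d$. We will substitute $u_0=I$, $u_j=U_j$ and $u_{l+j}=R_0U_jR_0$, where $R_0=2|0\rangle\langle0|-I$. Then $\hat A_j$ commutes with $R_0$ and has top-left block $A_j$, so $p$ has top-left block $P(A)$.

Write $1-p^\dagger p=\sum_is_i^\dagger s_i$. Averaging with the automorphism $u\mapsto-u$ lets us replace each $s_i$ by its even and odd parts. Multiply the odd parts on the left by $u_0$. We obtain a column $v=\sum_wv_ww$ with first entry $p$ and $v^\dagger v=1$. Its reduced words have length at most $m$ and the parity of $m$. By a change of basis, the column can be taken to have length $(l+1)^{O(d)}$.

If $w,w'$ have length $m$ and different first letters, the coefficient of $w^{-1}w'$ in $v^\dagger v$ is $\langle v_w,v_{w'}\rangle$, which must vanish. So the spaces spanned by the top coefficients with each first letter $g$ are mutually orthogonal. Enlarge them to an orthogonal decomposition, and apply $g^{-1}$ on the part belonging to $g$. This takes one query and produces a column of the same kind with $m-1$ in place of $m$. After $m$ steps the column is constant. Reversing the steps gives the circuit.

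**From circuits to polynomials.** Let $T=Q_\epsilon(F)$, fix $M$, and take $a=1$. The output block is a polynomial of degree at most $T$ in the entries of the $U_j$ and their conjugates. Each operation below preserves this degree, the norm bound $1$, and the error bound on $\mathcal D$.

Let $(A_j\ X_j)$ be the top block row of $U_j$ and $Y_j$ the bottom one. Average over $Y_j\mapsto W_jY_j$ with independent Haar unitaries $W_j$. By the first fundamental theorem for the unitary group, the result is a polynomial in the top rows and the entries of $Y_j^\dagger Y_j=I-(A_j\ X_j)^\dagger(A_j\ X_j)$. Next average over $X_j\mapsto X_jW_j$. The result involves $X_j$ only through $X_jX_j^\dagger=I-A_j^2$. It is thus a polynomial in the entries of $A\in\mathcal C$.

Finally, average over simultaneous unitary conjugation. By Procesi's theorem [22], an equivariant polynomial map of degree at most $T$ is a linear combination of terms $w_0(A)\prod_i\operatorname{tr}w_i(A)$, where the words have total length at most $T$. Write this expression $p_M$ with normalized traces. Then $p_M(A\otimes I)=p_M(A)\otimes I$, so both bounds hold in every dimension dividing $M$.

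Such expressions define a finite-dimensional space of functions on $\mathcal C$. The suprema over dimension $m!$ are increasing seminorms with trivial common kernel, so one of them is a norm. A subsequence of the $p_{m!}$ therefore converges to an expression $p$ satisfying both bounds in all dimensions.

Fix $A^0\in\mathcal D$, and evaluate $p$ at $A\oplus(A^0\otimes I_N)$. As $N\to\infty$, the normalized traces tend to those of $A^0$. The first block tends to an ordinary free polynomial in $A$ that satisfies both bounds. ∎

## Appendix B: Proof of Lemma 3

The argument is a quantitative form of matrix convex separation [23]. Let $A'$ act on $\mathcal H'$. For $V:\mathcal H'\to\mathcal H\otimes\mathbb C^m$, put $E_j=(A_j\otimes I)V-VA'_j$. We first show that some $V$ satisfies

$$I\prec V^\dagger V\prec9I,\qquad E_j^\dagger E_j\prec\eta^2I\quad\text{for all }j.\tag{B1}$$

The lists $(V^\dagger V,E_1^\dagger E_1,\dots,E_l^\dagger E_l)$ form a convex cone, by stacking. If (B1) cannot be met, separate this cone from the open convex set described by (B1). This gives Hermitian $W=W_+-W_-$, split into positive and negative parts, and $\rho_j\succeq0$, not all zero, with

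$$\sum_j\operatorname{tr}\rho_jE_j^\dagger E_j\ge\operatorname{tr}WV^\dagger V\quad\text{for all }V,\tag{B2}$$

$$\operatorname{tr}W_+\ge9\operatorname{tr}W_-+\eta^2\sum_j\operatorname{tr}\rho_j.\tag{B3}$$

In particular, $\operatorname{tr}W_+>0$.

For $X\in\mathcal C$ acting on $\mathcal L$, consider maps $V:\mathcal H'\to\mathcal L$ with the Frobenius inner product. A hat denotes right multiplication. Define $Z(X)$ by

$$\langle V,Z(X)V\rangle=\sum_j\|(X_jV-VA'_j)\rho_j^{1/2}\|_F^2.$$

This is a free polynomial of degree $2$ with matrix coefficients. It satisfies $0\preceq Z(X)\preceq\hat\sigma$, where $\sigma=2\sum_j(\rho_j+A'_j\rho_jA'_j)$.

Put $\Sigma=W_++W_-+\eta^2\sigma/36+\omega I$. By (B3), $\operatorname{tr}W_+\ge0.89\operatorname{tr}\Sigma$ for small $\omega>0$. The operator $q_0(X)=\hat W_+^{1/2}(Z(X)+\hat\Sigma)^{-1}\hat W_+^{1/2}$ has norm

$$\max_{V\ne0}\frac{\langle V,\hat W_+V\rangle}{\langle V,(Z(X)+\hat\Sigma)V\rangle}.$$

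This is at most $1$ for every $X\in\mathcal C$. It is at most $1/2$ for $X=A$, by (B2). It is at least $0.89$ for $X=A'$, by taking $V=I$.

It remains to replace $q_0$ by a polynomial. The spectrum of $Z'=\hat\Sigma^{-1/2}Z\hat\Sigma^{-1/2}$ lies in $[0,36/\eta^2]$. Let $\mathsf T$ be the Chebyshev polynomial of degree $d=\lceil43/\eta\rceil$, so that $\mathsf T(1+\eta^2/18)\ge d^2\eta^2/18\ge100$. The polynomial

$$g(x)=\frac{1-\mathsf T(1-\eta^2x/18)/\mathsf T(1+\eta^2/18)}{1.01(1+x)}$$

satisfies $0.98\le(1+x)g(x)\le1$ on that interval. Therefore

$$q=\hat W_+^{1/2}\hat\Sigma^{-1/2}g(Z')\hat\Sigma^{-1/2}\hat W_+^{1/2}$$

has degree at most $2(d-1)\le n$ and satisfies $0.98q_0\preceq q\preceq q_0$. So $q$ is a test with $\|q(A')\|>4/5$, a contradiction.

Now take $V$ as in (B1) and put $Y=V^\dagger V$. Then $\|[Y,A'_j]\|=\|E_j^\dagger V-V^\dagger E_j\|\le6\eta$. Since $Y\succeq I$, the formula $Y^{-1/2}=\frac1\pi\int_0^\infty u^{-1/2}(Y+u)^{-1}du$ gives $\|[Y^{-1/2},A'_j]\|\le3\eta$. The isometry $VY^{-1/2}$ thus has error at most $\eta+3\cdot3\eta=10\eta$. ∎

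## Appendix C: Proof of Lemma 4

In this appendix, $A$ also denotes $A\otimes I$ on $\mathcal H\otimes\mathcal H$.

**Smoothing the chain.** Put $\Gamma_{-1}=I$, $\Gamma_{N+1}=0$, and $\nu_t=\Gamma_t-\Gamma_{t+1}$ for $-1\le t\le N$. The $\nu_t$ are positive semidefinite, by (4) with $H=0$, and they sum to $I$. Let $\varphi(x)=1/(1+e^{-x})$. For $k\le m\le2k$, define

$$\Lambda_m=\sum_t\varphi(th/L-m)\,\nu_t,\qquad\Theta_m=(1-e^{-1})\sum_t\varphi'(th/L-m)\,\nu_t.$$

Put $\Lambda_{k-1}=I$, $\Lambda_{2k+1}=0$, and $D_m=\Lambda_m-\Lambda_{m+1}$ for $k-1\le m\le2k$.

Since $|\varphi''|\le\varphi'$, the integral of $\varphi'$ over either unit interval with endpoint $x$ is at least $(1-e^{-1})\varphi'(x)$. Hence $\Theta_m\preceq D_m$ and $\Theta_m\preceq D_{m-1}$. For $h\le L$, we also have $\Theta_m\succeq c_kI$, with $c_k>0$ depending only on $k$. In particular, every $D_m$ is invertible.

Summation by parts writes $\Lambda_m$ as a nonnegative combination of $I,\Gamma_0,\dots,\Gamma_N$. Applying (4), and $e^{-ihH}\Gamma_0e^{ihH}\preceq\Gamma_{-1}$, gives

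$$e^{-ihH}\Lambda_me^{ihH}-\Lambda_m\preceq\sum_t\Big[\varphi\big(\tfrac{(t+1)h}L-m\big)-\varphi\big(\tfrac{th}L-m\big)\Big]\nu_t\preceq\frac{e^{h/L}-1}{1-e^{-1}}\,\Theta_m.$$

The left side is $ih[\Lambda_m,H]$ up to an error of norm $2h^2$. Use both $H$ and $-H$, and note that $1/(1-e^{-1})<2$. For small $h$ we get $\pm i[\Lambda_m,H]\preceq\frac2L\Theta_m$. Therefore, for every generator $H$,

$$\|D^{-1/2}[\Lambda_m,H]D'^{-1/2}\|\le2/L\qquad\text{for }D,D'\in\{D_{m-1},D_m\}.\tag{C1}$$

**Passing the tests.** Since $\operatorname{Im}(D_m^{1/2}HD_m^{-1/2})=\frac1{2i}D_m^{-1/2}[D_m,H]D_m^{-1/2}$, Eq. (C1) implies

$$\|\operatorname{Im}(D_m^{1/2}HD_m^{-1/2})\|\le2/L.\tag{C2}$$

Let $B^{(m)}=D_m^{1/2}AD_m^{-1/2}$, so that $\|\operatorname{Im}B^{(m)}\|\le2/L$. For a test $q$, take $H=\frac1n\arcsin(\frac32q(A))$. Then (C2) gives $\|D_m^{1/2}e^{\pm inH}D_m^{-1/2}\|\le e^{2n/L}$. Since $\frac32q(A)=\sin(nH)$, we obtain

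$$\|q(B^{(m)})\|\le\tfrac23e^{2n/L}<0.68.$$

The coordinates are tests, so $\|\operatorname{Re}B^{(m)}\|<3/4$. Lemma 2 now gives

$$\|q(\operatorname{Re}B^{(m)})\|<0.68+30n/L<4/5.$$

Apply Lemma 3 with $\eta=\delta/21$. It provides isometries $V_m$ with

$$\|(A_j\otimes I)V_m-V_m\operatorname{Re}B_j^{(m)}\|\le10\eta.\tag{C3}$$

**A tridiagonal input near the promise.** Define a Hermitian block-tridiagonal tuple $\mathcal A$, with blocks indexed by $k-1\le m\le2k$, by

$$(\mathcal A_j)_{mm}=\operatorname{Re}B_j^{(m)},\qquad(\mathcal A_j)_{m,m-1}=\tfrac12D_m^{-1/2}[\Lambda_m,A_j]D_{m-1}^{-1/2}.$$

Its off-diagonal blocks have norm at most $1/L$, by (C1). The column $J=(D_m^{1/2})_m$ is an isometry. It satisfies $\mathcal A_jJ=JA_j$, because

$$\tfrac12(D_mA_j+A_jD_m)+\tfrac12[\Lambda_m,A_j]-\tfrac12[\Lambda_{m+1},A_j]=D_mA_j.$$

Let $V=\bigoplus_mV_m$, and let $\bar A\in\mathcal D$ be the direct sum of copies of $A$ on its target space. By (C3), $\|\bar A_jV-V\mathcal A_j\|\le10\eta+2/L$. Put $P_\perp=I-VV^\dagger$ and

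$$A''_j=V\mathcal A_jV^\dagger+P_\perp\bar A_jP_\perp.$$

This tuple is Hermitian, and $\|A''-\bar A\|\le20\eta+4/L$.

Next we conjugate by an exponential weight, following Combes and Thomas [24]. Let $R=\bigoplus_me^mI$ and $R'=VRV^\dagger+P_\perp$. Conjugation by $R$ multiplies the off-diagonal blocks of $\mathcal A$ by $e^{\pm1}$. Hence $\|R'A''R'^{-1}-A''\|\le3/L$. As $20\eta+7/L\le\delta$, both $A''$ and $R'A''R'^{-1}$ lie in $\mathcal D_\delta$.

**Using stability.** Put $\mathcal F=V^\dagger G(A'')V$. Since $A''_jVJ=VJA_j$, property (1) and stability give

$$\mathcal FJ=JG(A),\qquad\|\mathcal F\|\le1,\qquad\|R\mathcal FR^{-1}\|\le K.$$

The last bound shows that the corner block $\mathcal F_{2k,k-1}$ has norm at most $Ke^{-k}$.

Let $x$ be a unit vector. Split $Jx$ into its block $k-1$ and the rest, which has norm $\|\Lambda_k^{1/2}x\|$. Taking block $2k$ of $\mathcal FJx=JG(A)x$ yields

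$$\|\Lambda_{2k}^{1/2}G(A)x\|\le\|\Lambda_k^{1/2}x\|+Ke^{-k}.$$

Both norms are at most $1$, so $G(A)^\dagger\Lambda_{2k}G(A)\preceq\Lambda_k+2Ke^{-k}I$. Finally, $Nh=3kL$ gives

$$\Lambda_{2k}\succeq\varphi(k)\Gamma_N\succeq\Gamma_N-e^{-k}I,\qquad\Lambda_k\preceq\Gamma_0+e^{-k}I.$$

Combining these inequalities with $K\ge1$ proves the lemma. ∎

## Appendix D: Proofs of the corollaries

### 1. Proof of Corollary 1

Let $\|B-A\|\le\delta\le r/4$. Consider the boundary of the region

$$\{\zeta:\operatorname{dist}(\operatorname{Re}\zeta,\operatorname{spec}A_j)\le r/2,\ |\operatorname{Im}\zeta|\le r/2\}.$$

On it, $(\zeta-B_j)^{-1}-(\zeta-A_j)^{-1}=(\zeta-A_j)^{-1}Y(\zeta)(\zeta-A_j)^{-1}$ with $\|Y(\zeta)\|\le2\delta$. The region is a disjoint union of rectangles of width at least $r$, so $\oint|\zeta-\lambda|^{-2}|d\zeta|=O(1/r)$ for each eigenvalue $\lambda$ of $A_j$. Cauchy's formula and the Cauchy–Schwarz inequality give

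$$\|f_j(B_j)-f_j(A_j)\|\le Cb\delta/r.$$

In case (i), it follows that $WW^\sharp$ is $(cr,4^l)$-stable. In case (ii), expanding the perturbed product gives

$$\|W(B)-W(A)\|\le b\big[(1+Cb^2\delta/r)^l-1\big]\le\alpha\qquad\text{for }\delta=c\alpha r/(lb^3).$$

So $WW^\sharp/(4\alpha^2)$ is $(\delta,1)$-stable. Theorem 1(a) gives both upper bounds.

For optimality in (i), take $E_j=\{x:r\le|x|\le1/2\}$. Let $f_1$ be the indicator of the right half-plane, and let the other $f_j$ be the sign of the real part. Lemma 7 applies with $t=8r$ to

$$A_1(\zeta)=r[(1-\zeta^2)\sigma_z+2\zeta\sigma_x],\qquad A_j=r\sigma_z\quad(j>1),$$

and gives $\Omega(r^{-1}\ln(1/\epsilon))$.

For $l\ge2$, instead take $A_j=r\sigma_z$ for odd $j$ and $A_j=r(\cos\vartheta\,\sigma_z+\sin\vartheta\,\sigma_x)$ for even $j$. Then $WW^\dagger$ projects onto the state at Bloch angle $\pm2\lfloor l/2\rfloor\vartheta$. A change of $O(r/l)$ in the input thus changes the output by $1$. Lemmas 1 and 2 give $\Omega(l/r)$. ∎

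### 2. Upper bounds in Corollaries 2 and 3

Let $\Sigma=C_1+C_2$, with $\chi=\|\Sigma\|\|\Sigma^{-1}\|$. The Hermitian contraction $H=\Sigma^{-1/2}(C_1-C_2)\Sigma^{-1/2}$ has eigenvalues $(\lambda-1)/(\lambda+1)$. None lies in $(-\gamma,\gamma)$, where $\gamma=\tanh(\Delta/2)$.

Suppose complex matrices $\tilde C_i$ satisfy

$$\|\Sigma^{-1/2}(\tilde C_i-C_i)\Sigma^{-1/2}\|\le\rho=c\gamma/\sqrt\chi.\tag{D1}$$

Then $\tilde H=\Sigma^{1/2}(\tilde C_1+\tilde C_2)^{-1}(\tilde C_1-\tilde C_2)\Sigma^{-1/2}$ is within $O(\rho)$ of $H$. Their resolvents at $iy$ differ by $O(\rho/(\gamma^2+y^2))$. Integrating over real $y$ shows that their spectral projectors for the left half-plane differ by $O(\rho/\gamma)$.

Let $\tilde E$ be that spectral projector for $(\tilde C_1+\tilde C_2)^{-1}(\tilde C_1-\tilde C_2)$, and $E$ its unperturbed value. For small $c$, we have $\|\tilde E-E\|=O(\sqrt\chi\rho/\gamma)\le1/5$.

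The idempotent $E$ has the same range as $\Pi$. For $Y=E+E^\dagger-I$, direct multiplication gives $\Pi Y=E$ and $Y^2=I+(E-E^\dagger)^\dagger(E-E^\dagger)\succeq I$. Define the matrix function

$$\tilde\Pi=\tilde E\tilde Y^{-1},\qquad\tilde Y=\tilde E+\tilde E^\sharp-I.$$

On Hermitian inputs it is an orthogonal projector. In general $\|\tilde Y-Y\|\le2/5$, and

$$\tilde\Pi-\Pi=\big[(\tilde E-E)-\Pi(\tilde Y-Y)\big]\tilde Y^{-1}$$

has norm at most $1$. So $\tilde\Pi$ is $(\delta,2)$-stable whenever perturbations of size $\delta$ satisfy (D1).

In Corollary 2, $\chi\le\kappa$ and the left side of (D1) is at most $\kappa\delta$. Thus $\delta=c\Delta\kappa^{-3/2}$ suffices.

In Corollary 3, $\chi\le e^\beta$, and $S_i$ is perturbed by a matrix $Z$ with $\|Z\|\le2\beta\delta$. The operator $e^{-S_i/2}e^{S_i+Z}e^{-S_i/2}$ is the ordered exponential of $e^{-uS_i}Ze^{uS_i}$ over $|u|\le1/2$. Its distance from $I$ is therefore at most

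$$\exp\Big(2\beta\delta\int_{-1/2}^{1/2}e^{\beta|u|}du\Big)-1\le\exp(4\delta e^{\beta/2})-1.$$

Since $C_i\preceq\Sigma$, this also bounds the left side of (D1). Thus $\delta=c\Delta e^{-\beta}$ suffices. Theorem 1(a) gives both upper bounds. ∎

### 3. Lower bounds in Corollaries 2 and 3

For Corollary 2, put $\Sigma=\operatorname{diag}(1/2,1/\kappa,1/\kappa)$, $\tau=\zeta/\sqrt{\kappa/2+25}$, and

$$H=\gamma\begin{pmatrix}-3&-1&0\\-1&-3&24\tau\\0&24\tau&2-120\tau^2\end{pmatrix},\qquad S_{1,2}=\tfrac12\Sigma^{1/2}(I\pm H)\Sigma^{1/2}.$$

For large $\kappa$ and real $|\zeta|<2$, the eigenvalues of $H$ have modulus in $[\gamma,5\gamma]\subset(0,1)$, so the promise holds. The only positive eigenvalue is $2\gamma$, with eigenvector $w=(-\tau,5\tau,1)^T$. Hence $I-\Pi$ projects onto $\Sigma^{1/2}w$, and $(I-\Pi)_{33}=1/(1+\zeta^2)$. On the complex disk, the inputs vary by $O(\Delta\kappa^{-3/2})$. Lemma 7 gives the lower bound.

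For Corollary 3, put $b=e^{\beta-2}$, $v=(\zeta,1)^T$, and

$$C_2=e\cdot\operatorname{diag}(1,b),\qquad C_1(\zeta)=e^\Delta C_2-2\sinh\Delta\,\frac{C_2vv^TC_2}{v^TC_2v}.$$

For real $\zeta$, the generalized eigenvalues are $e^{\pm\Delta}$, and $v$ belongs to $e^{-\Delta}$. Thus $I\preceq C_i\preceq e^\beta I$, the promise holds, and $\Pi_{22}=1/(1+\zeta^2)$.

The matrix $C_1(0)$ is diagonal, with entries $\Theta(1)$ and $\Theta(b)$. For large $b$ and $|\zeta|<2$, the $(1,1)$ entry of $C_1(\zeta)-C_1(0)$ is $O(\Delta/b)$ and its other entries are $O(\Delta)$. The $2\times2$ inversion formula then gives, for $u\ge0$,

$$\|(C_1(\zeta)+u)^{-1}-(C_1(0)+u)^{-1}\|=O\Big(\frac\Delta{(1+u)(b+u)}\Big).$$

Integrating over $u$ shows that $S_1(\zeta)=\ln C_1(\zeta)$ is holomorphic and varies by $O(\Delta\beta e^{-\beta})$. So $A_1=S_1/(2\beta)$ varies by $O(\Delta e^{-\beta})$, and Lemma 7 completes the proof. ∎
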